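# Removing Sampling Bias with One Bit per Poll

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwivedi and Borkar proposed local step-size counters to remove the sampling bias of a stochastic approximation whose nodes poll their neighbors. Their theorem assumes independent polls, a positive polling frequency on every edge, and bounded iterates. For the same iteration on a strongly connected graph, we give a step-size rule that attaches one bit to each reply and needs each edge to be polled only infinitely often. The polling may be any exogenous process or, in the absence of Markov noise, any adapted process. Bounded iterates then track the unbiased o.d.e. almost surely. Under a uniformity condition on the Markov noise, boundedness follows from the Borkar–Meyn test. With growth conditions and a large enough gain as well, the root mean square distance to a globally exponentially attracting set is $O(1/R(n))$ for every fixed polling sequence, where $R(n)$ is an explicit count read off that sequence. On no polling sequence can data-independent step sizes achieve $o(1/R(n))$ for all such problems, even with advance knowledge of the sequence. Without communication, no bounded, deterministic, data-independent causal rule has the tracking property for all these sequences.**

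## I. Introduction

When the nodes of a network poll one another unevenly, a stochastic approximation run on that network gives extra weight to the busiest edges. Dwivedi and Borkar [6], building on [3], proposed to index the step size of each edge by the number of times it has been polled. Their main theorem asserts that the iterates then track the intended ordinary differential equation (o.d.e.). It requires every edge to be polled a positive fraction of the time. The recent stability and tracking theorems of Yu, Wan and Sutton [16] require this too, together with a further balance condition.

We keep the iteration of [6] and change its step sizes, using one extra bit per reply. On a strongly connected graph, the frequency and balance conditions can then be replaced by the requirement that no edge is abandoned forever. We also determine, for each individual polling sequence, the order of the best worst-case rate of approach to an exponentially attracting set that data-independent step sizes can guarantee. Our rule attains this order without knowing the sequence.

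Section II gives the model, the rule and the tracking theorem. Section III proves the upper and lower bounds on the rate, and Section IV shows what is lost without communication. Section V applies the idea to the reputation system of [6]. Section VI computes the rate in examples. Section VII discusses the hypotheses and other related work, and Section VIII concludes.

## II. Removing Sampling Bias

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $d\ge2$ nodes, in which each node $i$ has a nonempty neighbor set $\mathcal N(i)$. An undirected edge counts as two directed ones. For $e=(i,j)$ we call $i$ the *tail* of $e$. We put $\xi_e(n)=1$ if $i$ polls $j$ in slot $n$, and $\xi_e(n)=0$ otherwise. Starting from a deterministic $x(0)$, the iteration is

$$x_i(n+1)=x_i(n)+\sum_{j\in\mathcal N(i)}\alpha_{ij}(n)\big(h_{ij}(x(n),Y(n))+M_i(n+1)\big),\tag{1}$$

where $\alpha_e(n)\ge0$, and $\alpha_e(n)=0$ whenever $\xi_e(n)=0$. The processes $x,Y,M,\xi$ are adapted to a filtration $\{\mathcal F_n\}$. Our standing assumptions are:

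- **(A1)** Each $h_e(\cdot,y)$ is Lipschitz.
- **(A2)** $Y(n)$ takes values in a finite set $S$, and $P(Y(n+1)=y\mid\mathcal F_n)=P_{x(n)}(Y(n),y)$. The stochastic matrices $P_x$ are Lipschitz in $x$, irreducible and aperiodic, with stationary laws $\pi_x$.
- **(A3)** $E[M(n+1)\mid\mathcal F_n]=0$ and $E[\|M(n+1)\|^2\mid\mathcal F_n]\le K(1+\|x(n)\|^2)$.
- **(A4)** Almost surely, every edge is polled infinitely often. Either the polling is *exogenous*, meaning that the whole sequence $\xi$ is $\mathcal F_0$-measurable, or $|S|=1$.

A polling process of any law that is independent of the noise sources becomes exogenous on enlarging $\mathcal F_0$. When $|S|=1$, the polls may be chosen by an adversary who watches the iterates.

Let $u_i$ be the $i$th unit vector. For $e=(i,j)$ put $H_e(x,y)=h_e(x,y)u_i$ and $\bar H_e(x)=\sum_y\pi_x(y)H_e(x,y)$. The unbiased o.d.e. is

$$\dot x=h(x):=\sum_e\bar H_e(x).\tag{2}$$

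The field $h$ is locally Lipschitz with linear growth, and we denote its flow by $\Phi_t$. Write

$$\alpha(n)=\sum_e\alpha_e(n),\qquad \tau_e(n)=\sum_{m<n}\alpha_e(m),\qquad t(n)=\frac1{|\mathcal E|}\sum_e\tau_e(n).$$

We first recall the scheme of [6]. It takes $\alpha_e(n)=a(\nu_e(n))\xi_e(n)$, where $\nu_e(n)=\sum_{m\le n}\xi_e(m)$. Theorem 1 there asserts tracking of (2) for independent polls, given bounded iterates, $\liminf_n\nu_e(n)/n\ge\delta>0$, and regularity conditions on $a(\cdot)$ that allow $a(k)=1/k$.

**Remark 1** That statement needs an additional balance condition, such as the one in the correction note to [3] or in [16]. Give node $i$ two edges, with drifts $1-x_i$ and $-1-x_i$ and no noise. Poll them alternately on the blocks $[2^p,2^{p+1})$, and take $a(k)=1/k$. Both lower frequencies equal $1/3$. Each block multiplies the active counter by $4+o(1)$, so it divides the distance from $x_i$ to $1$, or to $-1$, by $4+o(1)$. The values at the ends of blocks therefore accumulate at $\pm3/5$, although (2) reads $\dot x_i=-2x_i$.

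Our rule forces the clocks $\tau_e$ to stay together. Assume until the end of Section III that $\mathcal G$ is strongly connected. The following lemma is the existence theorem for live and safe markings in [5]; we include a proof. Cycles are simple and directed.

**Lemma 1** There are weights $b_e\in\{0,1\}$ such that every cycle has positive weight and every edge lies on a cycle of weight one.

**Proof** Among nonnegative integer weightings that give every cycle positive weight, take one that minimizes the sum of all cycle weights. Suppose every cycle through $e=(i,j)$ has weight at least two. Let $\phi(v)$ be the least weight of a path from $j$ to $v$. The weights $b'_{uv}=b_{uv}+\phi(u)-\phi(v)$ are nonnegative and give the same cycle weights, and $b'_e=b_e+\phi(i)\ge2$. Lowering $b'_e$ by one contradicts minimality. So every edge lies on a cycle of weight one, which also forces $b_e\le1$. □

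The weights are fixed once, from the graph alone. For an undirected graph one can take $b_{ij}=I\{i\le j\}$. Fix also a positive nonincreasing sequence with

$$\sum_{k\ge1}a(k)=\infty,\qquad\sum_{k\ge1}a(k)^2<\infty,$$

and let $A(k)=\sum_{l=1}^ka(l)$.

**The one-bit rule.** Node $i$ keeps the number $k_i(n)$ of *rounds* it has completed before slot $n$, and one tally for each neighbor. All start at zero. When $j$ is polled, it adds the bit $k_j(n)\bmod2$ to its reply. In slot $n$, with $k=k_i(n)+1$, node $i$ acts as follows.

1) It *accepts* a poll of $j$ if its tally for $j$ is below $k$ and $k_j(n)+b_{ij}-k_i(n)$ is odd.
2) For an accepted poll it uses $\alpha_{ij}(n)=a(k)/k$ and raises the tally by one. Otherwise $\alpha_{ij}(n)=0$.
3) If all its tallies now equal $k$, it resets them to zero and sets $k_i(n+1)=k$. Otherwise $k_i$ is unchanged.

No node needs to know $n$ or any polling statistics. For global conclusions we use one more condition, which is automatic when $|S|=1$.

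- **(U)** Either $P_x$ does not depend on $x$, or there are $K<\infty$ and $\rho<1$ such that $\sum_{y'}|P_x^l(y,y')-\pi_x(y')|\le K\rho^l$ and $|h_e(x,y)-h_e(x,y')|\le K$ for all values of the arguments.

**Theorem 1** Let $\mathcal G$ be strongly connected, assume (A1)–(A4), and use the one-bit rule.

(a) Almost surely $t(n)\to\infty$. Almost surely on the event $\{\sup_n\|x(n)\|<\infty\}$, for every $T>0$,

$$\lim_{n\to\infty}\ \max_{m\ge n:\ t(m)\le t(n)+T}\big\|x(m)-\Phi_{t(m)-t(n)}(x(n))\big\|=0,\tag{3}$$

and the limit set of the iterates is internally chain transitive for (2).

(b) If also (U) holds and $\limsup_{\|x\|\to\infty}\|\Phi_T(x)\|/\|x\|<1$ for some $T>0$, then $\sup_n\|x(n)\|<\infty$ a.s.

The condition on $\Phi_T$ follows from the Borkar–Meyn test [4]. That test asks that $h(cx)/c$ converge locally uniformly, as $c\to\infty$, to a field whose flow $\Phi^\infty$ has the origin as a globally asymptotically stable equilibrium. Choose $T$ with $\|\Phi_T^\infty\|\le1/2$ on the unit sphere. By Gronwall's inequality, $\Phi_T(cx)/c\to\Phi^\infty_T(x)$ uniformly on that sphere, which gives the condition.

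The proof uses two lemmas. Divide time into *stages* as follows. Put $s_0=0$, and let $s_r$ be the least $m$ such that every edge is polled at least $r$ times in $[s_{r-1},m)$. Stage $r$ is the interval $[s_{r-1},s_r)$. Define

$$R(n)=\max\{r:s_r\le n\}.\tag{4}$$

This depends only on the polling sequence, and it tends to infinity under (A4). Let $\kappa(n)=\min_ik_i(n)$.

**Lemma 2** For all $n$ and $e$,

$$A(\kappa(n))\le\tau_e(n)\le A(\kappa(n)+d),\qquad\sum_{m\ge n}\alpha_e(m)^2\le\sum_{l>\kappa(n)}\frac{a(l)^2}{l},\tag{5}$$

and $\kappa(n)\ge\lfloor R(n)/d\rfloor$.

**Proof** Put $q_{ij}(n)=k_j(n)+b_{ij}-k_i(n)$. We show by induction that $q_{ij}(n)\in\{0,1\}$, which is clear for $n=0$. The quantity $q_{ij}$ can decrease only when $i$ completes a round, and then by at most one. During that round $i$ accepted a poll of $j$, at which time $q_{ij}=1$, and $q_{ij}$ has not decreased since. So all the $q_e$ stay nonnegative. Their sum around a cycle equals the weight of the cycle, so Lemma 1 gives $q_e\le1$.

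Counters at adjacent nodes thus differ by at most one, and $k_i(n)\le\kappa(n)+d-1$. In round $l$, each edge takes $l$ steps of size $a(l)/l$. This proves (5).

The edges of weight zero contain no cycle. Let $\ell(i)\le d-1$ be the length of the longest path of such edges starting at $i$. We claim that for $k\ge1$,

$$k_i(s_{r+1})\ge k\quad\text{when }r=(k-1)d+\ell(i).$$

We use induction on $r$. By the induction hypothesis, at time $s_r$ every counter is at least $k-1$. Every neighbor $j$ with $b_{ij}=0$ has $\ell(j)<\ell(i)$, so its counter is at least $k$. Hence, if $k_i(s_r)=k-1$, then $q_{ij}=1$ for all $j\in\mathcal N(i)$ until $i$ completes round $k$. Stage $r+1$ supplies at least $r+1\ge k$ polls of each edge, which proves the claim. It follows that $\kappa(s_{kd})\ge k$. □

For a nonempty closed set $\Lambda$, put $w(x)=1+\operatorname{dist}(x,\Lambda)$ and consider the growth condition

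- **(G)** $|h_e(x,y)|\le Kw(x)$ and $E[\|M(n+1)\|^2\mid\mathcal F_n]\le Kw(x(n))^2$.

For compact $\Lambda$ this follows from (A1) and (A3). Let $n_k$ be the first time that $\kappa(n)=k$; it is a stopping time. For $T>0$ and $k\ge0$ define

$$\Delta_k=\max_{m\ge n_k:\ t(m)\le t(n_k)+T}\|x(m)-\Phi_{t(m)-t(n_k)}(x(n_k))\|,\qquad\varepsilon_k^2=a(k+1)^2+\sum_{l>k}\frac{a(l)^2}l.$$

Below, $C$ denotes constants that may change from line to line. They depend neither on $k$ nor on the polling.

**Lemma 3** Under (A1)–(A4), (U) and (G), the field $h$ is Lipschitz and

$$E[\Delta_k^2\mid\mathcal F_{n_k}]\le C\varepsilon_k^2\,w(x(n_k))^2.$$

**Proof** *Step 1: mixing.* Let $g_e^l(x,y)=\sum_{y'}P_x^l(y,y')H_e(x,y')-\bar H_e(x)$. We claim that $\bar H_e$ is Lipschitz and that, for some $\rho<1$,

$$\|g_e^l(x,y)\|\le C\rho^lw(x),\qquad\|g_e^l(x,y)-g_e^l(x',y)\|\le C\rho^l\|x-x'\|.\tag{6}$$

If $P_x$ is constant, this follows from the geometric convergence of its powers. In the other case of (U), put $Q_x=P_x-\mathbf 1\pi_x$, so that $\|Q_x^l\|\le C\rho^l$. The identity

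$$\pi_x-\pi_{x'}=\pi_{x'}(P_x-P_{x'})\sum_{l\ge0}Q_x^l$$

shows that $\pi_x$ and $Q_x$ are Lipschitz. By telescoping, $Q_x^l$ has Lipschitz constant at most $Cl\rho^{l-1}$. The function $g_e^0(x,y)=\sum_{y'}\pi_x(y')(H_e(x,y)-H_e(x,y'))$ is bounded and Lipschitz. Since $\bar H_e=H_e-g_e^0$ and $g_e^l=Q_x^lg_e^0$, the claim follows after enlarging $\rho$.

*Step 2: a corrector.* We use the perturbation method of [10] to absorb both the Markov noise and the differences between clocks. Put $n=n_k$, $\beta(m)=t(m+1)-t(m)$, and

$$U_m(x,y)=\sum_{l\ge0}\sum_e\alpha_e(m+l)g_e^l(x,y),\qquad W_m(x,y)=U_m(x,y)-\sum_e(\tau_e(m)-t(m))\bar H_e(x).$$

For exogenous polling, the function $U_m$ is $\mathcal F_0$-measurable. For $|S|=1$ it vanishes. In both cases $W_{m+1}$ is $\mathcal F_m$-measurable. By (5) and (6), for $m\ge n$,

$$\|W_m(x,y)\|\le C\varepsilon_kw(x),\qquad\|W_m(x,y)-W_m(x',y)\|\le C\varepsilon_k\|x-x'\|.\tag{7}$$

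Since $P_xg_e^l=g_e^{l+1}$,

$$\sum_{y'}P_x(y,y')W_{m+1}(x,y')-W_m(x,y)=\beta(m)h(x)-\sum_e\alpha_e(m)H_e(x,y).$$

Therefore $z(m)=x(m)+W_m(x(m),Y(m))$ satisfies

$$z(m+1)=z(m)+\beta(m)h(x(m))+\zeta(m+1)+\eta(m+1),\tag{8}$$

where

$$\begin{aligned}\eta(m+1)&=W_{m+1}(x(m+1),Y(m+1))-W_{m+1}(x(m),Y(m+1)),\\ \zeta(m+1)&=\sum_{(i,j)}\alpha_{ij}(m)M_i(m+1)u_i+U_{m+1}(x(m),Y(m+1))\\&\quad-E[U_{m+1}(x(m),Y(m+1))\mid\mathcal F_m].\end{aligned}$$

The $\zeta(m+1)$ are martingale differences, with conditional second moments at most $C(\alpha(m)^2+\gamma(m+1)^2)w(x(m))^2$. Here $\gamma(m)=\sum_l\rho^l\alpha(m+l)$ if $|S|>1$, and $\gamma=0$ otherwise. Young's convolution inequality and (5) give, on every path,

$$\sum_{m\ge n}\big(\alpha(m)^2+\gamma(m+1)^2\big)\le C\varepsilon_k^2.\tag{9}$$

*Step 3: path length.* Let $n'=\min\{m\ge n:t(m+1)>t(n)+T\}$, a finite stopping time. Put

$$L(m)=w(x(n))+\sum_{s=n}^{m-1}\|x(s+1)-x(s)\|.$$

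Then $L$ is nondecreasing and $w(x(m))\le L(m)$. By (G) and Minkowski's inequality, $E[L(m+1)^2\mid\mathcal F_m]\le e^{C\beta(m)}L(m)^2$. Optional stopping of the nonnegative supermartingale $e^{-C(t(m)-t(n))}L(m)^2$ gives

$$E[L(n')^2\mid\mathcal F_n]\le Cw(x(n))^2.\tag{10}$$

Let $N^*=\max_{n\le m\le n'}\|\sum_{s=n}^{m-1}\zeta(s+1)\|$. Doob's inequality, (9) and (10) give $E[(N^*)^2\mid\mathcal F_n]\le C\varepsilon_k^2w(x(n))^2$.

*Step 4: comparison.* Summing (8) and using (7), we get for $n\le m\le n'$

$$\Big\|x(m)-x(n)-\sum_{s=n}^{m-1}\beta(s)h(x(s))\Big\|\le C\varepsilon_kL(n')+N^*.$$

The points $\Phi_{t(m)-t(n)}(x(n))$ satisfy the same relation with right side $C\varepsilon_kw(x(n))$. Indeed, $\beta(s)\le\varepsilon_k$, and the solution has speed at most $Cw(x(n))$ on $[0,T]$. The discrete Gronwall inequality yields $\Delta_k\le C(\varepsilon_kL(n')+N^*)$. The bounds of Step 3 complete the proof. □

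**Proof of Theorem 1** Lemma 2 gives $t(n)\to\infty$. Assume first that (U) holds, and take $\Lambda=\{0\}$. Since $\sum_k\varepsilon_k^2=2\sum_la(l)^2<\infty$, Lemma 3 shows that almost surely, for every window length $T$,

$$\Delta_k/(1+\|x(n_k)\|)\to0.\tag{11}$$

For $n_k\le n<n_{k+1}$ we have $t(n)-t(n_k)\le d\,a(1)$. By the flow property and Lipschitz dependence on initial values, the maximum in (3) is at most $C\Delta_k$, with $\Delta_k$ taken for the window length $T+d\,a(1)$. This proves (3) on bounded paths.

For (b), the hypothesis gives $\|\Phi_T(x)\|\le\theta\|x\|+C$ for some $\theta<1$. Choose increasing integers $k_p$ with $A(k_{p+1})-A(k_p)\to T$. Then $t(n_{k_{p+1}})-t(n_{k_p})\to T$ by (5). By (11) for the window length $T+1$, the numbers $X_p=\|x(n_{k_p})\|$ satisfy

$$X_{p+1}\le\theta X_p+C+o(1)(1+X_p).$$

They are therefore bounded, and (11) bounds the iterates in between.

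It remains to remove (U) from (a). On a closed ball of integer radius $r$, the matrix $Q_x$ is continuous and has spectral radius below one. Near each point, some fixed power of it has norm at most $1/2$. By compactness, the mixing bound in (U) holds on the ball.

Now compose $h_e(\cdot,y)$ and $P_x$ with the projection onto this ball. The modified coefficients satisfy (U). Consider the process that follows (1) until it leaves the ball, and then continues with the modified coefficients, no martingale noise, and fresh randomness for $Y$. It satisfies (3) for the modified flow on bounded paths.

On $\{\sup_n\|x(n)\|<r-1\}$ the two processes coincide. Since $\beta(n)\to0$, the modified solutions appearing in (3) then stay inside the ball for large $n$, so they solve (2). Taking the union over $r$ proves (3).

Finally, (3) says that the interpolated iterates form an asymptotic pseudotrajectory. The limit set of a precompact asymptotic pseudotrajectory is internally chain transitive [2, Theorem 5.7]. □

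## III. The Rate of Convergence

Call a nonempty closed set $\Lambda$ *exponentially attracting with exponent* $\mu>0$ if

$$\operatorname{dist}(\Phi_t(x),\Lambda)\le Ke^{-\mu t}\operatorname{dist}(x,\Lambda)\quad\text{for all }x\text{ and all }t\ge0.$$

For the lower bound we use a finite family of *consensus problems with drift*. For each map $\sigma$ that selects a neighbor $\sigma(i)$ of every node $i$, let

$$h_{ij}(x)=x_j-x_i+I\{j=\sigma(i)\},\qquad x(0)=u_1.\tag{12}$$

There is no Markov noise, and the $M_i(n)$ are independent standard Gaussians. The o.d.e. is $\dot x=-\mathcal Lx+\mathbf 1$, where $\mathcal L$ is the graph Laplacian. As $-\mathcal L$ generates an irreducible finite Markov chain, the line $\Lambda=\mathbb R\mathbf 1$ is exponentially attracting. Conditions (U) and (G) hold. Writing $\|\cdot\|_2$ for the $L^2$ norm, put

$$\operatorname{err}(n)=\max_\sigma\|\operatorname{dist}(x(n),\mathbb R\mathbf 1)\|_2.$$

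**Theorem 2** Let $\mathcal G$ be strongly connected.

(a) Assume (A1)–(A4), (U) and (G), with $\Lambda$ exponentially attracting with exponent $\mu$. Use the one-bit rule with $a(k)=c/k$, where $c\mu>1$. Then $\operatorname{dist}(x(n),\Lambda)=O(\log R(n)/R(n))$ a.s. If the polling sequence is deterministic, then for all $n$,

$$\|\operatorname{dist}(x(n),\Lambda)\|_2\le\frac C{1+R(n)},$$

where $C$ does not depend on the sequence.

(b) Fix any polling sequence in which every edge occurs infinitely often. Fix any deterministic step sizes $\alpha_e(n)\ge0$ that vanish when $\xi_e(n)=0$. For the problems (12),

$$\limsup_{n\to\infty}R(n)\operatorname{err}(n)\ge\frac1{100\,|\mathcal E|^{3/2}}.$$

The step sizes in (b) may be chosen centrally, with knowledge of the entire polling sequence.

**Proof of (a)** Here $\varepsilon_k\le C/k$ for $k\ge1$. Choose an integer $q\ge2$ with $Kq^{-c\mu}<1/(3q)$. By (5), $t(n_{qk})-t(n_k)$ is at most $T:=c\log(q+d)$, and it tends to $c\log q$ uniformly in the polling. Write $X(m)=\operatorname{dist}(x(m),\Lambda)$. For all $k\ge k_0$, with $k_0$ independent of the polling,

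$$X(n_{qk})\le\frac{X(n_k)}{3q}+\Delta_k,\qquad X(m)\le KX(n_k)+\Delta_k\quad(n_k\le m\le n_{qk}).\tag{13}$$

For deterministic polling, Lemma 3 gives $\|\Delta_k\|_2\le(C/k)(1+\|X(n_k)\|_2)$. After increasing $k_0$,

$$qk\,\|X(n_{qk})\|_2\le\tfrac12\,k\,\|X(n_k)\|_2+C.$$

Lemma 3 with $k=0$ and window length $A(k_0+d)$ bounds $\|X(m)\|_2$ for $m\le n_{k_0}$. Hence $k\|X(n_k)\|_2$ is bounded along $k_p=k_0q^p$. The second inequality in (13) now gives $\|X(n)\|_2\le C/(1+\kappa(n))$. Lemma 2 converts this into the stated bound.

For any polling allowed by (A4), Lemma 3 shows that the variables $k_p\Delta_{k_p}/(p\,w(x(n_{k_p})))$, $p\ge1$, have summable second moments. They therefore tend to zero a.s. By (13), for all large $p$,

$$k_{p+1}X(n_{k_{p+1}})\le\tfrac12k_pX(n_{k_p})+qp.$$

Thus $X(n_{k_p})=O(p/k_p)$. The almost sure bound follows from (13) and Lemma 2. □

For an integer interval $J=[n,m)$, let $\tau_e(J)$ and $\alpha(J)$ be the sums of $\alpha_e$ and $\alpha$ over $J$. Let $\operatorname{err}(J)=\max_{n\le s\le m}\operatorname{err}(s)$.

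**Lemma 4** Consider the problems (12) with any deterministic nonnegative step sizes.

(i) For all edges $e,f$, both $|\tau_e(J)-\tau_f(J)|$ and $(\sum_{s\in J}\alpha_e(s)^2)^{1/2}$ are at most $6(1+\alpha(J))\operatorname{err}(J)$. In particular,

$$\alpha(J)\le|\mathcal E|\big[\tau_e(J)+6(1+\alpha(J))\operatorname{err}(J)\big].\tag{14}$$

(ii) If $\operatorname{err}(n)\to0$, then there is $c_0>0$ with $\operatorname{err}(n)\ge c_0\exp(-2\alpha([0,n)))$ for all large $n$.

**Proof** (i) Let $e,f$ have distinct tails $i,l$, and choose $\sigma$ to select both edges. Summing (1) gives

$$(x_i-x_l)(m)-(x_i-x_l)(n)=\tau_e(J)-\tau_f(J)+N+Z.$$

The noise term $N$ is centered, with variance at least $\sum_{s\in J}\alpha_e(s)^2$. The term $Z$ is a linear combination of differences of coordinates, with total absolute weight at most $\alpha(J)$. Any two coordinates of $x$ differ by at most $\sqrt2\operatorname{dist}(x,\mathbb R\mathbf 1)$. Hence

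$$\big((\tau_e(J)-\tau_f(J))^2+\operatorname{Var}N\big)^{1/2}\le\sqrt2\,(2+\alpha(J))\operatorname{err}(J).$$

This gives both bounds with $3$ in place of $6$. Two edges with the same tail can each be compared with an edge that has a different tail.

(ii) Applying (i) to single slots shows that $\alpha(n)\to0$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, let $\tilde x(n)=x(n)-Ex(n)$, and put $v(n)=\|\Pi\tilde x(n)\|_2\le\operatorname{err}(n)$. The increment of $\tilde x$ is a term of norm at most $\sqrt2\,\alpha(n)\|\Pi\tilde x(n)\|$ plus independent centered noise. So $v(n+1)>0$ whenever $\alpha(n)>0$. Moreover, once $\alpha(n)\le1/4$,

$$v(n+1)\ge(1-\sqrt2\,\alpha(n))v(n)\ge e^{-2\alpha(n)}v(n).$$

We have $\alpha(n)>0$ infinitely often, since otherwise $\operatorname{err}(n)$ would eventually be a positive constant. Iterating the last inequality from a late time with $v(n)>0$ proves (ii). □

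**Proof of Theorem 2(b)** Put $\theta=1/(100|\mathcal E|^{3/2})$, and suppose that $\operatorname{err}(n)\le\theta/R(n)$ for all large $n$. Let $J_r$ be stage $r$. By the minimality of $s_r$, some edge $e_r$ is polled exactly $r$ times in $J_r$.

For large $k$, let $B=J_{k+1}\cup\dots\cup J_{2k}$, so that $\operatorname{err}(B)\le\theta/k$. The sum $\sum_{r=k+1}^{2k}\tau_{e_r}(J_r)$ involves at most $2k^2$ nonzero steps. By Cauchy–Schwarz and Lemma 4(i),

$$\sum_{r=k+1}^{2k}\tau_{e_r}(J_r)\le\sqrt2\,k\Big(\sum_e\sum_{s\in B}\alpha_e(s)^2\Big)^{1/2}\le6\sqrt{2|\mathcal E|}\;\theta\,(1+\alpha(B)).$$

Apply (14) to $J_r$ and $e_r$, and sum over $r$. Since $\sum_r(1+\alpha(J_r))/k\le1+\alpha(B)$,

$$\alpha(B)\le6|\mathcal E|\big(\sqrt{2|\mathcal E|}+1\big)\theta\,(1+\alpha(B))\le0.15\,(1+\alpha(B)).$$

Thus $\alpha(B)\le1/4$, and so $\alpha([0,s_{2^p}))\le p/4+O(1)$. Lemma 4(ii) gives $\operatorname{err}(s_{2^p})\ge c_1e^{-p/2}$ for some $c_1>0$. This contradicts $\operatorname{err}(s_{2^p})\le\theta2^{-p}$, because $\log2>1/2$. □

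## IV. The Need for Communication

In this section a *rule* is a deterministic map from polling sequences to uniformly bounded step sizes, such that $\alpha_e(n)$ depends only on the polls up to slot $n$. Say that $e$ is *deaf to* $f$ if changing the sequence $\xi_f$ never changes the sequence $\alpha_e$.

Suppose each node uses only the time and its own polls, as in [6]. Then every edge is deaf to all edges with a different tail.

Such a pair of edges also exists whenever $\mathcal G$ is not strongly connected and information travels only in replies to polls, however long those replies are. To see this, take nodes $i,l$ with no path from $i$ to $l$, and an edge leaving each.

Call the polling *synchronous* if $\xi_e(n)\equiv1$.

**Theorem 3** Suppose that under some rule $e$ is deaf to $f$, where $e$ and $f$ have distinct tails.

(a) There are a noiseless Lipschitz problem, for which (2) has a globally asymptotically stable equilibrium, and a sequence polling every edge infinitely often, such that the iterates are bounded but do not converge to that equilibrium.

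(b) Let $\mathcal G$ be strongly connected. Suppose that $\operatorname{err}(n)\to0$ whenever $\liminf_n\nu_{e'}(n)/n\ge1/2$ for every edge $e'$. Then $\operatorname{err}(n)\ge n^{-o(1)}$ under synchronous polling.

By contrast, Theorem 2(a) gives $O(n^{-1/2})$ under synchronous polling. So the bit matters even under the frequency assumption of [6].

**Proof** Throughout, every edge other than $f$ is polled in every slot. The sequence $\alpha_e(n)$ is therefore fixed.

(a) Let $u,v$ be the coordinates at the tails of $e,f$, with initial values $1,0$. Put $\psi(s)=\max(-1,\min(s,1))$ and

$$h_e=\theta(-u+2\psi(u-v)),\qquad h_f=2\theta(u-v),$$

where $\theta>0$ is so small that $\theta$ times any step size is at most $1/10$. Every other node $r$ starts at zero and has drift $-x_r$ on one of its edges. All remaining drifts vanish.

Along (2), the function $V=v^2+2(u-v)^2$ satisfies $\dot V\le-4\theta(u-v)^2$. The only invariant subset of $\{u=v\}$ in the plane is the origin. By LaSalle's principle the origin is globally asymptotically stable.

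Each update replaces $u$ by a convex combination of $u$ and $2\psi(u-v)$, and $v$ by a convex combination of $v$ and $u$. So the iterates stay in $[-2,2]^2$. Each update also moves $(u,v)$ by at most half its maximum norm, so $(u,v)$ is never zero.

If $\sum_n\alpha_e(n)<\infty$, decrease $\theta$ until $4\theta\sum_n\alpha_e(n)<1$. Since $|h_e|\le4\theta$ on the square, $u(n)$ stays away from zero under synchronous polling.

Now let $\sum_n\alpha_e(n)=\infty$. We may assume that the iterates tend to zero for every eventually synchronous sequence, since otherwise we are done. Continue any finite polling history synchronously. The iterates eventually remain in $Q=[-\frac12,\frac12]^2$, where $h_e=\theta(u-2v)$. If $u=2v$ held at all late times, then $u$ would eventually be constant, hence zero, and so would $v$. That is impossible.

So there is a late time at which $(u,v)\in Q$ and $u\ne2v$. Stop polling $f$ at that time. While the iterate is in $Q$, each slot multiplies $u-2v$ by $1+\theta\alpha_e(n)$. The iterate therefore leaves $Q$ in finite time. Repeating this construction gives a sequence in which $f$ is polled infinitely often and the iterates leave $Q$ infinitely often.

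(b) We claim that $\tau_e([n,2n))\to0$. Otherwise $\tau_e(J_p)\ge\delta>0$ for intervals $J_p=[m_p,2m_p)$ with $m_{p+1}/m_p\to\infty$. Poll $f$ exactly outside these intervals. Its lower frequency is $1/2$, so $\operatorname{err}(n)\to0$. Since $\tau_f(J_p)=0$, inequality (14) for $f$ forces $\alpha(J_p)\to0$, a contradiction.

Under synchronous polling, (14) for $e$ now gives $\alpha([n,2n))\to0$. Hence $\alpha([0,n))=o(\log n)$, and Lemma 4(ii) completes the proof. □

## V. A Reputation System

The application in [6], which modifies a scheme from [12], has a single agent rating $d$ experts. In slot $n$ a set $E_n$ of experts is active, and expert $i$ has a score $w_n^i\in[0,1]$. We assume that $E_n$ is $\mathcal F_n$-measurable, that $w_n^i$ is $\mathcal F_{n+1}$-measurable, and that $E[w_n^i\mid\mathcal F_n]=z_i$ with $z_1>z_j$ for $j\ne1$. Starting from a strictly positive probability vector, the reputations follow

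$$p_{n+1}^i=p_n^i\Big(1+\alpha_i(n)w_n^i-\sum_j\alpha_j(n)p_n^jw_n^j\Big).\tag{15}$$

With one agent no bit is needed. In round $k$ the agent accepts the first $k$ opinions of each expert, with step size $a(k)/k$, and ends the round when it has them all. Take $a(1)\le1/2$. The rounds are exactly the stages in (4), with experts in place of edges.

The next result drops the i.i.d. assumption on $\{E_n\}$ made in [6], needs no frequency condition, and gives the exact asymptotics.

**Theorem 4** If every expert is a.s. active infinitely often, then for each $j\ne1$,

$$\log(p_n^j/p_n^1)+(z_1-z_j)A(R(n))$$

converges a.s. to a finite limit. In particular, $p_n^1\to1$ a.s.

**Proof** The factors in (15) lie in $[1/2,3/2]$, and the coordinates continue to sum to one. So no projection is needed. Since $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, the increment of $\log(p_n^j/p_n^1)$ equals

$$\alpha_j(n)w_n^j-\alpha_1(n)w_n^1+O\Big(\sum_i\alpha_i(n)^2\Big).$$

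On every path, $\sum_n\alpha_i(n)^2\le\sum_ka(k)^2/k<\infty$. Hence the error terms are summable, and the martingales $\sum_{m<n}\alpha_i(m)(w_m^i-z_i)$ converge. Finally, $\sum_{m<n}\alpha_i(m)$ lies between $A(R(n))$ and $A(R(n)+1)$, whose difference tends to zero. □

## VI. Examples

**Case 1** Let the vectors $\xi(n)$ be i.i.d., with smallest polling probability $p>0$. By Hoeffding's inequality and the Borel–Cantelli lemma, stage $r$ has length $(1+o(1))r/p$ a.s. So $R(n)\sim\sqrt{2pn}$, which gives the usual order $n^{-1/2}$.

**Case 2** Let one edge be polled $\nu(n)$ times before slot $n$, where $\nu(n)\to\infty$ arbitrarily slowly. Let all other edges be polled in every slot. Then $R(n)\sim\sqrt{2\nu(n)}$.

**Case 3** Let the edges take turns in a fixed cyclic order, each receiving $\lceil k^\lambda\rceil$ consecutive polls in cycle $k$, where $\lambda>0$. By time $n$ there have been $\Theta(n^{1/(1+\lambda)})$ cycles.

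If $\lambda\le1$, the cycles and the stages up to time $n$ each last $O(\sqrt n)$ slots. Since $R(n)\le\sqrt{2n}$ always holds, $R(n)=\Theta(\sqrt n)$. If $\lambda\ge1$, stage $r$ ends no later than cycle $r$, and every stage contains a change of edge. Together these give

$$R(n)=\Theta\big(n^{\min\{1/2,\;1/(1+\lambda)\}}\big).$$

Every edge has limiting frequency $1/|\mathcal E|$ for every $\lambda$. Frequencies alone therefore do not determine the attainable rate.

## VII. Remarks

1) Several ingredients are borrowed. Advancing in rounds is the idea behind network synchronizers [1]. The handshake used here executes a marked graph [5] with modular counters; see also [11]. Growing batches appear in [7], and the $O(1/k)$ error of cyclic incremental methods is analyzed in [9].

2) The closest step-size mechanism we know is that of Zhang and You [17]. They equalize cumulative step sizes in convex optimization by exchanging integer counters, assuming bounded gaps between activations. In federated learning, participation bias has been treated for fixed unknown probabilities [14], for independent availability with a positive lower bound on average over fixed windows [15], and by storing old gradients [8]. Tyurin [13] obtains optimal complexities for server-based optimization under arbitrary worker speeds, through a recursion of waiting times akin to our $s_r$. These works concern gradient methods and do not give tracking of a general o.d.e.

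3) The restrictions on Markov noise cannot simply be omitted. If the polls may depend on $Y(n)$, they can avoid one state altogether. The same happens if the chain has period two and all polls occur in even slots. Aperiodicity is not stated in [6], but the second example meets its polling assumptions.

4) Theorem 2(b) concerns the limit superior and the worst case over attracting sets. Its examples have a line as attractor. For a single equilibrium, the same proof gives a lower bound with $R$ replaced by $R_i$, the count (4) formed from the edges leaving any one node $i$. Use $h_{ij}(x)=-x_i+I\{j=\sigma(i)\}-1/|\mathcal N(i)|$ and $x(0)=\mathbf 1$. Coordinate $i$ of (1) alone then yields Lemma 4 for those edges. The count $\min_iR_i$ has the order of $R$ in Cases 1 and 2, and in Case 3 if some node has two neighbors. In general it can be larger, and we do not claim that $1/R(n)$ is always optimal for single equilibria.

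5) The lower bounds concern step sizes determined by the polling, as in [3], [6], [16]. They do not cover step sizes that depend on the observed data, or algorithms that store and reuse observations.

## VIII. Conclusions

Under (A1)–(A4) on a strongly connected network, one bit per reply removes the sampling bias of bounded iterates with no condition on polling frequencies. Among the rules of Section IV that communicate only through replies, neither the bit nor strong connectivity can be dispensed with. The count $R(n)$ gives the best worst-case order of convergence to exponentially attracting sets, in the sense of Theorem 2.

The rule discards some polls, and we have not optimized the dependence of the constants on the graph. That dependence, the effect of communication delays, and the exact rate for a single equilibrium are left open.
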